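# On the converse of a correlation inequality for norms of stable vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(U,V)$ be a symmetric $q$-stable pair of random vectors in a space $B$, and let $V'$ be an independent copy of $V$. An argument of Koldobsky shows that
$$\tfrac1p\big(\mathbb E\|U+V\|^p+\mathbb E\|U-V\|^p\big)\le \tfrac2p\,\mathbb E\|U+V'\|^p$$
whenever $B$ embeds in $L_p$, $p<q$, $p\ne0$. We determine when this inequality, assumed for all pairs, forces the embedding. For $n$-dimensional spaces with star-shaped unit balls, $n\ge2$ and $p>-n$, it does so exactly when $n+p\le5$ if $q=2$, and exactly when $n+p\le1+q$ if $q<2$. For $1<q<2$ and $p$ close to $q$, we prove the inequality in every separable Banach space satisfying Clarkson's inequality with an exponent greater than $q$. For such $p$ it holds, in particular, in $L_r$ and in the Schatten class $\mathcal S_r$ when $q<r<q/(q-1)$. For $r>q/(q-1)$ it fails in these spaces for every $p\in(0,q)$.

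## 1. Introduction

Let $X$ be a symmetric $q$-stable vector in $\mathbb R^k\times\mathbb R^{n-k}$, $0<q\le2$. Let $Y$ have independent blocks with the same distributions as the two blocks of $X$. Koldobsky [8] proved that
$$\tfrac1p\,\mathbb E\|X\|^p\le\tfrac1p\,\mathbb E\|Y\|^p,\qquad -n<p<q,\ p\neq0,$$
provided that $\|(u,v)\|=\|(u,-v)\|$ and the space $B=(\mathbb R^n,\|\cdot\|)$ *embeds in $L_p$*. For $p>0$ this means an isometric embedding, and for $p<0$ it means that $\|x\|^p$ is a positive definite distribution. Convexity is not needed. It is enough that $B$ be a *homogeneous space*: $\|\cdot\|$ is even, continuous, homogeneous of degree one and positive outside the origin.

The main example in [8] was the maximum norm. Its range of exponents was extended to $p\le3-n$ in [9]. All exponents now follow from Royen's Gaussian correlation inequality [13] and its extension to stable laws by Eskenazis, Nayar and Tkocz [4]. Those two results rely on the unit ball being a product with respect to the given blocks.

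The Fourier argument of [8] needs no distinguished blocks. Let $(U,V)$ be any symmetric $q$-stable vector in $B\times B$, and let $V'$ be a copy of $V$ independent of $U$. If $B$ embeds in $L_p$, that argument gives
$$\tfrac1p\big(\mathbb E\|U+V\|^p+\mathbb E\|U-V\|^p\big)\le \tfrac2p\,\mathbb E\|U+V'\|^p. \tag{1}$$
For $p<0$ the expectations may be infinite. Taking for $U,V$ the two blocks of $X$, we recover the original inequality. We say that $B$ has *property $C(p,q)$* if (1) holds for all such pairs.

Does property $C(p,q)$ imply that $B$ embeds in $L_p$? The answer depends only on $q$ and $n+p$. Put
$$d(q)=1+q\quad\text{for }0<q<2,\qquad d(2)=5.$$

**Theorem 1.** *Let $n\ge2$, $0<q\le2$, $-n<p<q$, $p\ne0$.*

*(i) If $n+p\le d(q)$, an $n$-dimensional homogeneous space has property $C(p,q)$ if and only if it embeds in $L_p$.*

*(ii) If $n+p>d(q)$, some $n$-dimensional homogeneous space has property $C(p,q)$ and does not embed in $L_p$. If also $n+p>3$, it can be chosen to be a normed space.*

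The last restriction is necessary, because every normed space with $n+p\le3$ embeds in $L_p$ (see [6] and [10, Corollary 4.9]). With $p=1$ and $p=-1$, Theorem 1 says that the Gaussian inequality characterizes polars of zonoids exactly in dimensions $n\le4$, and intersection bodies exactly in dimensions $n\le6$.

For $q=2$, property $C(p,q)$ is equivalent to the inequality
$$\tfrac1p\big(\mathbb E\|X_1\|^p+\mathbb E\|X_2\|^p\big)\le\tfrac2p\,\mathbb E\big\|2^{-1/q}(X_1+X_2)\big\|^p \tag{2}$$
for all independent symmetric $q$-stable vectors $X_1,X_2$. For $q<2$ the two conditions differ, and (2) has a converse in every dimension.

**Theorem 2.** *Let $n\ge2$, $0<q<2$, $-n<p<q$, $p\ne0$. An $n$-dimensional homogeneous space embeds in $L_p$ if and only if (2) holds for all independent symmetric $q$-stable vectors $X_1,X_2$.*

The examples in Theorem 1 are small perturbations of a Euclidean space. Our last theorem gives examples which are not even isomorphic to subspaces of $L_p$. It shows that, for $1<q<2$ and $p$ near $q$, property $C(p,q)$ is governed by Clarkson's inequality
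$$\|x+y\|^s+\|x-y\|^s\le2\big(\|x\|^s+\|y\|^s\big),\qquad x,y\in B. \tag{3}$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $B$ be a real separable Banach space and $1<q<2$.*

*(i) If $B$ satisfies (3) for some $s\in(q,2]$, then $B$ has property $C(p,q)$ for every $p\ge1$ with $q-c(s-q)^3\le p<q$.*

*(ii) If $B$ has property $C(p,q)$ for a sequence of exponents $p\uparrow q$, then $B$ satisfies (3) with $s=q$.*

For $q>1$ we know of no earlier example of a space with property $C(p,q)$ that does not embed in $L_p$.

## 2. Expectations that determine embedding in $L_p$

In this section and the next, $n,p,q$ are as in Theorem 1 and $\alpha=p/q$. We write $|\cdot|$ for the Euclidean norm and $S$ for its unit sphere.

We recall some standard facts; see [5], [10] and [8, Lemma 3]. Extend an even function $g\in C^\infty(S)$ to a homogeneous function of degree $p$, take its Fourier transform, and restrict the result to $S$. This defines an operator $T_p$, which we normalize by $T_p1=1$. It multiplies spherical harmonics of even degree $j$ by
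$$(-1)^{j/2}\,\frac{\Gamma((j+n+p)/2)\,\Gamma(-p/2)}{\Gamma((j-p)/2)\,\Gamma((n+p)/2)}.$$
Hence $T_p$ is a symmetric bijection of the even smooth functions, and it extends to even distributions. For $0<p<2$ its inverse is a positive multiple of the operator $g\mapsto\int_S|(\cdot,\xi)|^pg(\xi)\,d\xi$. A homogeneous space $B$ embeds in $L_p$ if and only if the distribution
$$\gamma_B=T_p(\|\cdot\|^p)$$
is a non-negative measure.

If a symmetric $q$-stable vector has characteristic function $e^{-a(\xi)}$, we call $a$ its *exponent*. The vector is *non-degenerate* if $a>0$ on $S$.

**Lemma 1.** *Let $X$ be non-degenerate with exponent $a$. Suppose that $B$ embeds in $L_p$, or that one of the functions $\|\cdot\|$, $a$ is smooth on $S$. Then*
$$\mathbb E\|X\|^p=c_{n,p,q}\,\langle\gamma_B,a^\alpha\rangle,\qquad c_{n,p,q}>0.$$

*Proof.* When $B$ embeds in $L_p$, this is the computation of [8]. For $p>0$, one integrates the identity $\mathbb E|(X,\xi)|^p=c_{p,q}\,a(\xi)^\alpha$ against $\gamma_B$. For $p<0$, one uses Parseval's equality, polar coordinates and
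$$\int_0^\infty t^{-p-1}e^{-t^qa}\,dt=q^{-1}\Gamma(-\alpha)\,a^\alpha.$$

If $\|\cdot\|$ is smooth, then $\gamma_B$ is bounded. The first case applies to $|x|^p$ and to $\|x\|^p+C|x|^p$ for large $C$, and we subtract. If $a$ is smooth, both sides depend continuously on $\|\cdot\|^p\in C(S)$, and we approximate by smooth functions. $\square$

It suffices to verify (1) and (2) for non-degenerate vectors. To see this, add $\varepsilon W$ to $U$, or independent copies of $\varepsilon W$ to $X_1,X_2$, where $W$ is an independent vector with exponent $|\xi|^q$. We need
$$\mathbb E\|X+\varepsilon W\|^p\to\mathbb E\|X\|^p\qquad(\varepsilon\to0).$$
This is clear for $p>0$. For $p<0$, the density of $W$ is $O((1+|x|)^{-n-q})$. Therefore $\mathbb E\|x+\varepsilon W\|^p$ is at most $C|x|^p$ and tends to $\|x\|^p$ for $x\neq0$. We apply dominated convergence if $\mathbb E\|X\|^p<\infty$, and Fatou's lemma otherwise.

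Let $\mu$ be a spectral measure of $(U,V)$. The exponents of $U\pm V$ and $U+V'$ are
$$a_\pm(\xi)=\int|(\xi,u)\pm(\xi,v)|^q\,d\mu(u,v),\qquad a_0(\xi)=\int\big(|(\xi,u)|^q+|(\xi,v)|^q\big)\,d\mu(u,v).$$
Whenever Lemma 1 applies, (1) takes the form
$$\langle\gamma_B,w\rangle\ge0,\qquad w=\frac1\alpha\big(2a_0^\alpha-a_+^\alpha-a_-^\alpha\big). \tag{4}$$
The function $t^\alpha/\alpha$ is increasing and concave, and $a_++a_-\le2a_0$. So $w\ge0$, and embedding in $L_p$ implies (1). This is Koldobsky's argument. Concavity alone shows that embedding implies (2).

*Proof of Theorem 1(i).* Suppose that $B$ has property $C(p,q)$. Fix $e\in S$ and $0<\rho<1$, and put $Q(\xi)=|\xi|^2-\rho(\xi,e)^2$. We use two families of pairs with smooth exponents. The limits below are taken in $C^\infty(S)$ as $t\downarrow0$.

If $q=2$, let $G_\pm$ be independent with exponents $Q\pm t|\xi|^2$, and put $U=(G_++G_-)/2$, $V=(G_+-G_-)/2$. On $S$ we have $a_\pm=Q\pm t$ and $a_0=Q$, so
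$$w/t^2\to(1-\alpha)Q^{(p-4)/2}.$$

If $q<2$, let $W,V$ be independent with exponents $Q^{q/2}$ and $t|\xi|^q$, and put $U=W+V$. Then $a_+=Q^{q/2}+2^qt$, $a_-=Q^{q/2}$ and $a_0=Q^{q/2}+2t$, so
$$w/t\to(4-2^q)Q^{(p-q)/2}.$$

In both cases (4) yields
$$\big\langle\gamma_B,(1-\rho(\cdot,e)^2)^{-\beta/2}\big\rangle\ge0,\qquad\text{where }\beta=d(q)-1-p. \tag{5}$$
The assumption $n+p\le d(q)$ means that $\beta\ge n-1$, so $(1-(\xi,e)^2)^{-\beta/2}$ is not integrable on $S$. The kernels in (5) stay bounded away from $\pm e$ as $\rho\to1$. After normalization they therefore form an approximate identity $k_\rho(\xi,e)$ on even functions.

Let $\varphi\ge0$ be even and smooth, and put $\varphi_\rho=\int_Sk_\rho(\cdot,e)\varphi(e)\,de$. Since this operation commutes with rotations, $\varphi_\rho\to\varphi$ in $C^\infty(S)$. By (5), $\langle\gamma_B,\varphi_\rho\rangle\ge0$. Hence $\gamma_B\ge0$. $\square$

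*Proof of Theorem 2.* Assume (2), and let $h\in C^\infty(S)$ be even. Since $q<2$, the operator $T_q$ is defined, and $T_q(1\pm th)=1\pm tT_qh$ is positive for small $t$. By the formula for $T_q^{-1}$, the functions $1\pm th$ are the restrictions to $S$ of the exponents of two $q$-stable vectors. For these vectors (2) reads
$$\frac1\alpha\big\langle\gamma_B,\,2-(1+th)^\alpha-(1-th)^\alpha\big\rangle\ge0.$$
Dividing by $t^2$ and letting $t\to0$, we obtain
$$\langle\gamma_B,h^2\rangle\ge0. \tag{6}$$
Given an even smooth $\varphi\ge0$, take $h=\sqrt{\varphi+\varepsilon}$ and let $\varepsilon\to0$. It follows that $\gamma_B\ge0$. $\square$

This argument also gives information about fixed blocks. Fix $1\le k<n$ and write $x_-$ for the vector obtained by changing the signs of the last $n-k$ coordinates of $x$. Put $X^*=2^{-1/q}(X+X'_-)$, where $X'$ is an independent copy of $X$. The blocks of $X^*$ have the same distributions as those of $X$.

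For $q=2$, the vector $X^*$ is distributed as $Y$, and the inequality below holds for every $p\in(-n,0)$ by Royen's theorem. For $q<2$, the range in [9] cannot be enlarged.

**Corollary 1.** *Let $0<q<2$ and $-n<p<0$. The inequality*
$$\mathbb E\big(\max_i|X_i|\big)^p\ge\mathbb E\big(\max_i|X_i^*|\big)^p$$
*holds for all symmetric $q$-stable vectors $X$ in $\mathbb R^n$ if and only if $p\le3-n$.*

*Proof.* If $p\le3-n$, the space $B=\ell_\infty^n$ embeds in $L_p$, and we apply (2) to $X$ and $X'_-$.

Let $p>3-n$. By [9, Lemmas 4, 5 and Theorem 3], $\gamma_B$ is an integrable function, continuous off the coordinate hyperplanes, and negative at some point $e$ with non-zero coordinates. Take a non-zero even smooth function $g$ supported near $\pm e$, and put $h(\xi)=g(\xi)-g(\xi_-)$. Then $\langle\gamma_B,h^2\rangle<0$.

If $X$ has exponent $1+th$ on $S$, then $X_-$ has exponent $1-th$ and the same norm as $X$. The stated inequality would therefore imply (6), a contradiction. $\square$

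**Remarks.** (i) Bretagnolle, Dacunha-Castelle and Krivine [2] characterized subspaces of $L_p$, $0<p\le2$, by negative definiteness of $\|x\|^p$. This is the inequality
$$\mathbb E\|X_1-X_1'\|^p+\mathbb E\|X_2-X_2'\|^p\le2\,\mathbb E\|X_1-X_2\|^p$$
for arbitrary independent vectors with finite $p$-th moments and their independent copies. For symmetric $q$-stable vectors it becomes (2). Thus stable laws of any one index $q\in(p,2)$ suffice to test negative definiteness, while Gaussian laws suffice exactly when $n+p\le5$.

(ii) Kalton and Zymonopoulou [7] describe embedding in $L_p$ through an integral representation of the Gaussian moments of the norm. Theorem 1 with $q=2$ tells when concavity of $p^{-1}\mathbb E\|X\|^p$ in the covariance already implies the embedding.

## 3. Expectations of perturbed Euclidean norms

Now let $n+p>d(q)$, so that the number $\beta$ in (5) satisfies $0<\beta<n-1$. We show that no function $w$ in (4) can concentrate near a point, however close to degenerate the vectors are. This leaves room for a small region where $\gamma_B$ is negative.

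Write $\xi=(\xi',\xi_n)$ and $\Omega_\tau=\{\xi\in S:|\xi'|\le\tau|\xi_n|\}$. In this section, constants depend only on $n,p,q$, and $\asymp$ denotes equality up to such constants.

**Lemma 2.** *Let $N^q$ be the exponent of a non-degenerate $q$-stable vector. Let $P$ be either the square of a quadratic form or a function $\min(|(\xi,u)|,|(\xi,v)|)^q$. Then, for $0<\tau\le1/5$,*
$$\int_{\Omega_\tau}PN^{-\beta}\le C\tau^{n-1-\beta}\int_SPN^{-\beta}.$$

*Proof.* Put $D_\tau=\{\xi:\xi_n=1,\ |\xi'|\le\tau\}$. By evenness and homogeneity, it is enough to compare the integrals over $D_\tau$ and $D_1$.

Let $y_0$ minimize $N$ on $D_\tau$, and put $L=1/(5\tau)\ge1$. For $y\in D_\tau$ and $L\le\lambda\le2L$, the point $y_\lambda=y_0+\lambda(y-y_0)$ lies in $D_1$. Since $N$ is an $L_q$-quasi-norm,
$$N(y_\lambda)\le C\big(\lambda N(y)+(\lambda-1)N(y_0)\big)\le CL\,N(y). \tag{7}$$
We also have
$$P(y)\le\frac CL\int_L^{2L}P(y_\lambda)\,d\lambda. \tag{8}$$
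For the square of a quadratic form, rescale $\lambda$ by $L$ and use the equivalence of the norms of $L_\infty[0,2]$ and $L_2[1,2]$ on polynomials of degree at most two.

For the second kind of $P$, let $\ell$ be an affine function of $\lambda$. The set of $\lambda\in[L,2L]$ where $|\ell(\lambda)|<|\ell(1)|/20$ has length at most $L/4$. Otherwise the absolute value of the slope would be less than $0.4|\ell(1)|/L$, which would give $|\ell(1)|<0.85|\ell(1)|$. Applying this to $(y_\lambda,u)$ and $(y_\lambda,v)$, we get $P(y_\lambda)\ge20^{-q}P(y)$ on at least half of $[L,2L]$. This proves (8).

By (7) and (8),
$$P(y)N(y)^{-\beta}\le CL^{\beta-1}\int_L^{2L}P(y_\lambda)N(y_\lambda)^{-\beta}\,d\lambda.$$
Integrate over $D_\tau$. The map $y\mapsto y_\lambda$ has Jacobian $\lambda^{n-1}\ge L^{n-1}$, so the result is at most $CL^{\beta-n+1}\int_{D_1}PN^{-\beta}$. $\square$

**Lemma 3.** *If $a_+,a_->0$ on $S$, the function $w$ in (4) satisfies*
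$$\int_{\Omega_\tau}w\le C\tau^{n-1-\beta}\int_Sw,\qquad0<\tau\le1/5.$$

*Proof.* It suffices to show that $w$ is comparable to a positive mixture of the functions in Lemma 2.

If $q=2$, then $a_\pm=a_0\pm H$ for a quadratic form $H$. Taylor's formula gives the mixture
$$w=(1-\alpha)\int_{-1}^1(1-|t|)\,H^2(a_0+tH)^{\alpha-2}\,dt.$$

Let $q<2$, and put $m(\xi)=\int\min(|(\xi,u)|,|(\xi,v)|)^q\,d\mu$. We claim that
$$w\asymp m\sum_\pm\int_0^1\big((1-t)a_0+ta_\pm\big)^{\alpha-1}dt. \tag{9}$$
Since $q(\alpha-1)=-\beta$, this is a mixture of the required kind.

For $0\le t\le1$ we have
$$(2-q)t^q\le2+2t^q-(1+t)^q-(1-t)^q\le4t^q,\qquad|(1\pm t)^q-1-t^q|\le4t^{q/2}.$$
The first of these estimates follows from $(1+t)^q+(1-t)^q\le2(1+t^2)^{q/2}\le2+qt^q$. Apply them with $t$ equal to the ratio of the smaller of $|(\xi,u)|,|(\xi,v)|$ to the larger. Integration and the Cauchy–Schwarz inequality give
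$$2a_0-a_+-a_-\asymp m,\qquad(a_\pm-a_0)^2\le16\,m\,a_0. \tag{10}$$

Fix $\xi$. By scaling $\mu$, we may assume that $a_0=1$, so $0<a_\pm\le2$ and $m\le1$. Put $J(x)=\int_0^1(1-t+tx)^{\alpha-1}dt$. Then $(1-x^\alpha)/\alpha=(1-x)J(x)$, and
$$w=(2-a_+-a_-)+\sum_\pm(1-a_\pm)\big(J(a_\pm)-1\big).$$
The function $J$ is positive and strictly decreasing, with $J(1)=1$ and $J'(1)<0$. Hence $(1-x)(J(x)-1)\asymp(1-x)^2J(x)$ on $(0,2]$, and
$$w\asymp m+\sum_\pm(1-a_\pm)^2J(a_\pm).$$
The upper bound in (9) follows from (10) and $J\ge J(2)>0$. For the lower bound, $mJ(a_\pm)$ is at most $J(1/2)\,m$ if $a_\pm\ge1/2$, and at most $4(1-a_\pm)^2J(a_\pm)$ otherwise. $\square$

The example below subtracts a power of an ellipsoidal norm from a power of the Euclidean norm. Yaskin [14] used such perturbations to separate classes of $k$-intersection bodies.

*Proof of Theorem 1(ii).* By Lemma 3, we can fix $\tau$ so that $\int_{\Omega_\tau}w\le\frac14\int_Sw$ for all non-degenerate pairs. For small $\varepsilon>0$, define $B$ by
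$$\|x\|^p=|x|^p-2\varepsilon^{n-1}\big(x_n^2+\varepsilon^2|x'|^2\big)^{p/2}.$$
On $S$, the subtracted term is at most $2\varepsilon^{n-1}\max(1,\varepsilon^p)$. This tends to zero because $n+p>1$, so $B$ is a smooth homogeneous space. The derivatives of that term of order at most two are $O(\varepsilon^{n+p-3})$ on $S$. If $n+p>3$, then $\|\cdot\|$ tends to $|\cdot|$ in $C^2(S)$, and hence is a norm for small $\varepsilon$.

A linear change of variables in the Fourier transform gives
$$\gamma_B=1-2b,\qquad b(\xi)=\big(\xi_n^2+\varepsilon^{-2}|\xi'|^2\big)^{-(n+p)/2}.$$
Since $\gamma_B(0,\dots,0,1)=-1$, the space does not embed in $L_p$. On the other hand, $0<b\le1$ on $S$, and $b\le1/4$ outside $\Omega_\tau$ for small $\varepsilon$. Therefore
$$\int_Sbw\le\int_{\Omega_\tau}w+\frac14\int_Sw\le\frac12\int_Sw.$$
Thus (4) holds, and $B$ has property $C(p,q)$. $\square$

## 4. Expectations of norms satisfying Clarkson's inequality

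When $p$ is close to $q$, the $p$-th moment of a stable vector comes mostly from its largest jump, to which we can apply (3). The difficulty is that the two sides of (1) may be arbitrarily close. Every error term must therefore be proportional to a quantity that measures the dependence between $U$ and $V$. This is the number $\delta$ below.

*Proof of Theorem 3(i).* Here $C$ denotes absolute constants. By comparison of power means, (3) implies the same inequality with any smaller positive exponent. Replacing $s$ by $q+(s-q)/4$ and adjusting $c$, we may assume that
$$\sigma:=s-q\le\tfrac14,\qquad\kappa:=q-p\le c\sigma^3,\qquad\theta:=s-p\le2\sigma.$$

*Step 1: a series representation.* We may assume $(U,V)\ne0$. Take its spectral measure on the set $\max(\|u\|,\|v\|)=1$. Replacing $(u,v)$ by $(v,u)$ on any part of this set does not change $a_+,a_-,a_0$, and hence does not change (1). So we may assume that $\|v\|\le\|u\|=1$ almost everywhere.

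By the LePage representation [11, Section 5.1], after multiplying by a constant we may write
$$(U,V)=\sum_{j\ge1}R_j\eta_j(u_j,v_j).$$
Here $R_1>R_2>\dots$ are the points of a Poisson process on $(0,\infty)$ with intensity $qt^{-1-q}dt$. The $\eta_j$ are independent and uniform on $[-1,1]$. The $(u_j,v_j)$ are independent samples from the normalized spectral measure. The three sequences are independent. Put
$$\delta=\mathbb E\|v_1\|^q,\qquad\text{so that }\ \mathbb E\|v_1\|^s\le\delta\le1.$$

We have $\mathbb ER_1^b=\Gamma(1-b/q)$ for $b<q$. Consequently,
$$\mathbb ER_1^b\le\frac q{q-b}\quad(0\le b<q),\qquad\mathbb ER_1^{-\kappa}\le1. \tag{11}$$

Let $U_1,V_1$ be the sums over $j\ge2$. By (3) and induction, $\mathbb E\|\sum\zeta_j\|^s\le\sum\mathbb E\|\zeta_j\|^s$ for independent symmetric vectors $\zeta_j$. Also $\mathbb E(\sum_{j\ge2}R_j^s\mid R_1)=qR_1^\sigma/\sigma$. Conditioning first on all the $R_j$, we obtain
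$$\mathbb E(\|U_1\|^s\mid R_1)\le\frac{2R_1^\sigma}\sigma,\qquad\mathbb E(\|V_1\|^s\mid R_1)\le\frac{2\delta R_1^\sigma}\sigma. \tag{12}$$

Define
$$\Phi(x,y)=\tfrac12\big(\|x+y\|^p+\|x-y\|^p\big)-\|x\|^p.$$
We must prove that $\mathbb E\Phi(U,V)\le\mathbb E\Phi(U,V')$. Convexity of $\|\cdot\|^p$ and inequality (3) give
$$\big(\|y\|^p-\|x\|^p\big)_+\le\Phi(x,y)\le\big(\|x\|^s+\|y\|^s\big)^{p/s}-\|x\|^p\le\frac ps\,\|x\|^{-\theta}\|y\|^s. \tag{13}$$

*Step 2: the independent pair.* By (11) and (12),
$$(\mathbb E\|U\|^p)^{1/p}\le\frac2\kappa+\frac3\sigma\le M:=\frac5\kappa.$$
Put $Z=\max_jR_j|\eta_j|\,\|v_j\|$. Use (13), then Jensen's inequality in $\|U\|^p$, and then Jensen's inequality in the signs of all terms of $V$ except a largest one. This gives
$$\mathbb E\Phi(U,V')\ge\mathbb E\big(\|V\|^p-M^p\big)_+\ge\mathbb E\big(Z^p-M^p\big)_+.$$
For $t\ge M$,
$$\mathbb P(Z>t)=1-\exp\Big(-\frac{\delta\,t^{-q}}{q+1}\Big)\ge\Big(1-\frac1M\Big)\frac{\delta\,t^{-q}}{q+1}.$$
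Integrating against $pt^{p-1}dt$ over $(M,\infty)$, we get
$$\mathbb E\Phi(U,V')\ge\frac{p\delta}{(q+1)\kappa}\Big(1-\frac1M\Big)M^{-\kappa}\ge\frac{p\delta}{(q+1)\kappa}\big(1-C\sqrt\kappa\big). \tag{14}$$

*Step 3: the dependent pair.* By (13) and Minkowski's inequality with the weight $\|U\|^{-\theta}$,
$$\mathbb E\Phi(U,V)\le\frac ps\big(I_1^{1/s}+I_2^{1/s}\big)^s,$$
where
$$I_1=\mathbb E\,\|U\|^{-\theta}\|R_1\eta_1v_1\|^s,\qquad I_2=\mathbb E\,\|U\|^{-\theta}\|V_1\|^s.$$

Fix all the variables except $\eta_1$, and let $u^*$ be a norming functional of $u_1$. Then $\|U\|\ge|R_1\eta_1+u^*(U_1)|$. Since $\theta\le1/2$,
$$\mathbb E_{\eta_1}\|U\|^{-\theta}\le\frac{R_1^{-\theta}}{1-\theta}\le2R_1^{-\theta}. \tag{15}$$
Together with (11) and (12), this gives
$$I_2\le\frac{4\delta}\sigma\,\mathbb ER_1^{-\kappa}\le\frac{4\delta}\sigma.$$

To estimate $I_1$, note that $(R_1|\eta_1|)^\theta\le\|U\|^\theta+\|U_1\|^\theta$. Hence
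$$(R_1|\eta_1|)^s\|U\|^{-\theta}\le(R_1|\eta_1|)^p+R_1^p\|U_1\|^\theta\|U\|^{-\theta}.$$
Integrate in $\eta_1$ using (15). Since $v_1$ is independent of $(R_1,U_1)$, we obtain
$$I_1\le\delta\Big(\frac{\mathbb ER_1^p}{p+1}+2\,\mathbb E\,R_1^{p-\theta}\|U_1\|^\theta\Big).$$
By (12), Jensen's inequality and (11),
$$\mathbb E\,R_1^{p-\theta}\|U_1\|^\theta\le(2/\sigma)^{\theta/s}\,\mathbb ER_1^{p-\theta q/s}\le\frac C\sigma.$$
Here we used $(2/\sigma)^{2\sigma}\le C$ and $\theta q/s\ge\sigma/2$. Thus
$$I_1\le\delta\Big(\frac q{(p+1)\kappa}+\frac C\sigma\Big).$$
Since $s\le2$ and $(q+1)/(p+1)\le1+\kappa$, the bounds for $I_1$ and $I_2$ imply
$$\mathbb E\Phi(U,V)\le\frac{p\delta}{(q+1)\kappa}\cdot\frac qs\,\Big(1+C\sqrt{\kappa/\sigma}\Big). \tag{16}$$

Finally, $q/s\le1-\sigma/2$, while $\sqrt\kappa\le\sqrt{\kappa/\sigma}\le\sqrt c\,\sigma$. For a sufficiently small absolute constant $c$, the upper bound (16) does not exceed the lower bound (14). $\square$

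*Proof of Theorem 3(ii).* Let $Z,Z'$ be independent standard symmetric $q$-stable variables, and take $U=Zx$, $V=Zy$. For $a,b\ge0$ and $0<p\le2$ we have $(a+b)^p\le a^p+b^p+(2ab)^{p/2}$. Hence (1) implies
$$\frac{\|x+y\|^p+\|x-y\|^p}2\le\|x\|^p+\|y\|^p+\big(2\|x\|\|y\|\big)^{p/2}\,\frac{(\mathbb E|Z|^{p/2})^2}{\mathbb E|Z|^p}.$$
As $p\uparrow q$, the numerator of the last fraction stays bounded and its denominator tends to infinity. $\square$

We apply Theorem 3 to $L_r$ and to the Schatten classes $\mathcal S_r$, regarded as real spaces. Write $q'=q/(q-1)$.

**Corollary 2.** *Let $1<q<2$, and let $B$ be $L_r([0,1])$ or $\mathcal S_r$.*

*(i) If $q<r<q'$, then $B$ has property $C(p,q)$ for all $p<q$ sufficiently close to $q$.*

*(ii) If $q'<r<\infty$, then $B$ has property $C(p,q)$ for no $p\in(0,q)$.*

*Proof.* These spaces satisfy (3) with $s=\min(r,r/(r-1))$, by the inequalities of Clarkson [3] and McCarthy [12]; see also [1]. So (i) follows from Theorem 3.

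For (ii), both spaces contain every $\ell_r^{2N}$ isometrically. Let $W=N^{-1/q}(Z_1,\dots,Z_N)$, where the $Z_i$ are independent standard symmetric $q$-stable variables, and let $W'$ be an independent copy. Put
$$U=(W,W),\qquad V=(W,-W),\qquad V'=(W',-W').$$
Then $\|U\pm V\|_r=2\|W\|_r$. Each of the variables $A_\pm=\|W\pm W'\|_r$ is distributed as $2^{1/q}\|W\|_r$, and
$$\|U+V'\|_r\le2^{1/r}A_++|A_+-A_-|.$$
Moreover,
$$|A_+-A_-|^r\le|A_+^r-A_-^r|\le C_rN^{-r/q}\sum_{i=1}^N\big(|Z_i|^{r-1}|Z_i'|+|Z_i||Z_i'|^{r-1}\big).$$
Choose $b\le1$ with $q/r<b<q/(r-1)$. Then
$$\mathbb E|A_+-A_-|^{rb}=O(N^{1-br/q})\to0.$$
Since $rb>p$, also $\mathbb E|A_+-A_-|^p\to0$. On the other hand, $\mathbb E\|W\|_r^p\ge N^{-p/q}\,\mathbb E\max_i|Z_i|^p$ stays bounded away from zero. Therefore
$$\limsup_{N\to\infty}\frac{\mathbb E\|U+V'\|_r^p}{\mathbb E\|U\pm V\|_r^p}\le2^{p(1/r+1/q-1)}<1,$$
and (1) fails for large $N$. $\square$

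For $2<r<q'$, the spaces in Corollary 2(i) do not have cotype 2, so they are not isomorphic to subspaces of $L_p$ with $1\le p\le2$. We do not know whether these spaces have property $C(p,q)$ for every $p\in(0,q)$, or what happens at $r=q'$.
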